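# On Passivity and Compatibility of High-Order Safety Filters for All Barrier Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter is compatible with a stabilizing controller if it enforces the constraints without destroying stability. We determine when the high-order control barrier function filter is compatible regardless of its tuning, for stable linear loops whose constrained outputs share a relative degree $r\ge2$. Suppose that $r=2$ and that the loop is passive from the filter's correction to the output rate. Then the filtered system is globally asymptotically stable for every closed convex constraint set with the origin in its interior, and for all barrier gains common to the constraints. In every other case, some gains and some polyhedral constraint on two identical copies of the loop produce a periodic orbit. For linear mechanical systems, the inverse inertia is, up to scale, the only constant weight that is compatible with all PD laws. We also treat fully actuated nonlinear mechanical systems under gravity-compensated PD control, with finitely many regular, possibly nonconvex constraints. With the same weight and a large enough gain, all safe trajectories below a given energy converge to the constrained critical points of the potential.

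## I. Introduction

A control barrier function (CBF) turns a state constraint into an affine condition on the input, which a quadratic program (QP) imposes on a nominal controller [2]. High-order CBFs do the same for constraints, such as position limits, on which the input acts only after several integrations [3], [4]. These filters are attractive because the constraints and gains can be changed without redesigning the controller. However, they can create equilibria, limit cycles and unbounded trajectories [5].

Shaw Cortez and Dimarogonas [1] called the simultaneous guarantee of safety and stability *compatibility*. They introduced the weight of the QP as a design parameter and obtained a region of attraction by requiring that the filter never increase the nominal Lyapunov function. For mechanical systems they chose the inverse inertia as the weight, and observed that the filter can still inject energy while the system moves away from a constraint. They therefore added a term to the control law and imposed a sign condition on the nominal acceleration. Califano [6] likewise gives conditions under which a filter injects no energy. This leaves two questions. Does the injected energy actually threaten stability? And is passivity merely a convenient hypothesis?

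Recent global results concern linear plants. For one affine constraint, Mestres, Mousavi and Ames [7] prove exponential stability when the two modes of the filter have a common quadratic Lyapunov function. Multiple constraints of relative degree one are studied in [8]. Kiss et al. [9] classify the planar case and show that, in higher dimensions, two Hurwitz modes can sustain an oscillation. In optimization, barrier-filtered first-order flows are analyzed in [10], [11]. Gao and Martínez [12] filter an accelerated gradient flow, which is a unit-mass mechanical system, and design the gains through a modified Lyapunov function.

This paper makes two contributions.

The first is an exact criterion (Theorem 1). Consider a stable linear loop with uniform relative degree $r\ge2$, and let all constraints share the same gains. The filter preserves global asymptotic stability for all gains, all closed convex constraint sets with the origin in their interior, and any number of copies of the loop, **if and only if $r=2$ and the loop is passive**. No strict passivity, minimality or bound on the gains is needed. To our knowledge, neither direction was known.

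The second concerns fully actuated mechanical systems. In the linear case, the weight proposed in [1] is, up to scale, the only constant weight that works for all PD laws (Theorem 2). In the nonlinear case, with regular constraints and a large enough gain, the unmodified QP attracts all safe states below a given energy exactly when it has no undesired equilibrium among them (Theorem 3).

The proofs draw on several earlier ideas. Our storage function corresponds to a multiplier of Zames–Falb and Popov type [13], [14]. The periodic orbit is obtained by the harmonic balance method of [15]. Taking copies of a loop to make a stability test exact was done for discrete-time Lur'e systems by Kharitenko and Scherer [16]. Using the optimal value of the QP in a Lyapunov function follows [10], [11].

*Notation:* We write $\|x\|_X^2=x^TXx$. The imaginary unit is $j$, and $\eta^*$ is the conjugate transpose of $\eta$. The letter $\kappa$ denotes positive constants that may change from line to line.

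## II. Background

### A. High-Order Control Barrier Functions

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$.

**Assumption 1.** For some $r\ge2$, $CA^iB=0$ for $0\le i\le r-2$, and $H:=CA^{r-1}B$ has full row rank.

**Assumption 2.** The nominal controller is $k(x)=Kx$, and $A_0:=A+BK$ is Hurwitz.

The constraint is $y\in\mathcal Q$. We call $\mathcal Q$ *admissible* if it is closed and convex and has the origin in its interior. Given gains $a_1,\dots,a_r>0$, define
$$y_0=y,\qquad y_i=y_{i-1}+\dot y_{i-1}/a_i,\qquad w=y_r. \tag{2}$$
Thus $w=p(d/dt)y$ with $p(s)=\prod_i(1+s/a_i)$. The signals $y_0,\dots,y_{r-1}$ are linear functions of $x$, while
$$w=Lx+\varepsilon H(u-k(x)),\qquad L=Cp(A_0),\quad \varepsilon=(a_1\cdots a_r)^{-1}.$$
The safe set is $\mathcal C=\{x:y_0,\dots,y_{r-1}\in\mathcal Q\}$. For a weight $G\succ0$, the filter is
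$$u^*(x)=\arg\min_u\ \tfrac12\|u-k(x)\|_G^2\quad\text{s.t.}\quad w\in\mathcal Q. \tag{3}$$
If $\mathcal Q$ is given by affine inequalities $c(y)\ge0$, the constraint in (3) reads $\prod_i(d/dt+a_i)c\ge0$ for each of them. In that case (3) is the standard high-order CBF quadratic program.

Set $B_0=BG^{-1}H^T$ and $N=HG^{-1}H^T\succ0$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\mathcal Q$ is admissible. The closed loop under (3) is*
$$\dot x=A_0x+B_0\mu,\qquad w=Lx+\varepsilon N\mu, \tag{4}$$
*where $\mu=\mu(x)$ is the unique vector for which*
$$w\in\mathcal Q,\qquad \mu^T(z-w)\ge0\quad\forall z\in\mathcal Q. \tag{5}$$
*The map $\mu$ vanishes at the origin and is globally Lipschitz, with a constant independent of $\mathcal Q$. The set $\mathcal C$ is forward invariant.*

*Proof.* The cheapest input that produces a given $w$ is $k+G^{-1}H^T\mu$ with $\mu=(\varepsilon N)^{-1}(w-Lx)$. Its cost is a multiple of $\|w-Lx\|^2_{N^{-1}}$. Hence the optimal $w$ is the projection of $Lx$ onto $\mathcal Q$ in this norm. The projection is characterized by (5), is nonexpansive in that norm, and fixes the origin.

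Finally, $\dot y_{i-1}=a_i(y_i-y_{i-1})$, so $y_{i-1}(t)$ is an average of $y_{i-1}(0)$ and past values of $y_i$. Invariance follows by descending induction on $i$. ∎

### B. Problem Formulation

Several identical uncoupled copies of (1), each with its own controller and weight, again satisfy Assumptions 1 and 2. A constraint on their joint output may couple them. The two axes of a planar robot in a polygonal workspace are an example.

**Definition 1.** The loop $(A,B,C,K,G)$ is **universally compatible** if the filter (3) leaves the origin globally asymptotically stable for every number of copies, every admissible set in the joint output space, and all gains.

**Problem 1.** Under Assumptions 1 and 2, characterize the universally compatible loops.

## III. Proposed Solution

We first solve Problem 1 and then turn to mechanical systems.

### A. Passivity and Universal Compatibility

The transfer matrix from $\mu$ to $y$ is
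$$T(s)=C(sI-A_0)^{-1}B_0.$$
It depends on the weight, but not on the gains or on $\mathcal Q$.

**Definition 2.** The loop is **passive** if $sT(s)$ is positive real.

Since $sT(s)$ is stable and strictly proper, this is equivalent to
$$\operatorname{Im}\,\eta^*T(j\omega)\eta\le0\qquad\forall\,\omega>0,\ \eta\in\mathbb C^l, \tag{6}$$
which is the negative imaginary property [17].

The power $\mu^T\dot y$ supplied by the filter has no fixed sign, so the nominal energy need not decrease. The next lemma supplies a function that does.

**Lemma 2.** *In the setting of Lemma 1, let $r=2$. Write $a=a_1$, $b=a_2$ and $\sigma=a^2+ab+b^2$. For $X\succ0$ define*
$$\Delta(x,\mu)=x^TX(A_0x+B_0\mu)-\mu^TCA_0x,$$
$$S(x)=\tfrac\sigma2\|x\|_X^2+\tfrac12\|\dot x\|_X^2-\mu^T\ddot y,$$
*where $\mu$, $\dot x$ and $\ddot y$ in $S$ are the functions of $x$ given by (4). Then*
$$S=\tfrac{b(a+b)}2\|x\|_X^2+\tfrac12\|\dot x+ax\|_X^2-a\Delta(x,\mu)+ab\,\mu^T(y_1-w), \tag{7}$$
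*and along every solution, for almost all $t$,*
$$\dot S=\sigma\Delta(x,\mu)+\Delta(\dot x,\dot\mu)-ab(a+b)\,\mu^T(y-w). \tag{8}$$

*Proof.* By (2), $\ddot y=-a\dot y+ab(w-y_1)$. Since $\dot y=CA_0x$, we also have $\mu^T\dot y=x^TX\dot x-\Delta(x,\mu)$. Substituting both into $S$ and completing the square gives (7).

The signals $\mu,\dot x,\ddot y,w$ are locally Lipschitz in time. Almost everywhere, $\ddot x=A_0\dot x+B_0\dot\mu$ and $\ddot y=CA_0\dot x$. Therefore
$$\dot S=\sigma\Delta(x,\mu)+\Delta(\dot x,\dot\mu)+\mu^T(\sigma\dot y-\dddot y).$$
From $ab\,w=ab\,y+(a+b)\dot y+\ddot y$ we obtain
$$\sigma\dot y-\dddot y=ab(a+b)(w-y)-ab\,\dot w.$$
By (5), the function $t'\mapsto\mu(t)^Tw(t')$ is minimal at $t'=t$. Hence $\mu^T\dot w=0$ wherever $\dot w$ exists, and (8) follows. ∎

If $\frac12\|x\|_X^2$ is a storage function of the nominal loop, then $\Delta\le0$. On $\mathcal C$, both $\mu^T(y-w)$ and $\mu^T(y_1-w)$ are nonnegative by (5). So $S$ is positive definite and nonincreasing on $\mathcal C$, whatever the gains.

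The converse rests on a phase condition.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and either $r\ge3$ or the loop is not passive. Then there are $\eta\in\mathbb C^l$, $a>0$ and $0<\omega_-<\omega_+$ such that*
$$\Theta(s):=(1+s/a)^r\,\eta^*T(s)\eta$$
*has the following properties: $\Theta(\infty)=1$; $\operatorname{Re}\Theta(j\omega)<0$ on $[\omega_-,\omega_+]$; and $\operatorname{Im}\Theta(j\omega_-)$ and $\operatorname{Im}\Theta(j\omega_+)$ have opposite signs.*

*Proof.* We first find $\eta\ne0$ and an open interval of positive frequencies on which $-1/(\eta^*T(j\omega)\eta)$ has a smooth argument $\vartheta(\omega)\in(0,r\pi/2)$. If (6) fails, choose an interval on which the imaginary part in (6) is positive. Then $\vartheta\in(0,\pi)$. If $r\ge3$, use $s^rT(s)\to N$. For any $\eta\neq0$, a branch of $\vartheta(\omega)$ tends to $(r-2)\pi/2$ as $\omega\to\infty$.

Put $\hat a(\omega)=\omega\cot(\vartheta(\omega)/r)>0$. For a gain $a$, an argument of $-\Theta(j\omega)$ is $r\arctan(\omega/a)-\vartheta(\omega)$. It has the sign of $\hat a(\omega)-a$.

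The function $\hat a$ is not constant. Otherwise, for $a=\hat a$, the function $\Theta$ would be negative on a segment of the imaginary axis. Being rational, it would satisfy $\Theta(s)=\overline{\Theta(-\bar s)}$. Since it is stable and proper, it would then be constant. This contradicts $\Theta(\infty)=a^{-r}\eta^*N\eta>0$.

Choose $\omega_0$ with $\hat a'(\omega_0)\ne0$, set $a=\hat a(\omega_0)$, and take $\omega_\pm$ close to $\omega_0$ on either side. Rescale $\eta$ so that $\Theta(\infty)=1$. ∎

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *$r=2$ and the loop is passive.*
2. *The loop is universally compatible.*
3. *For two copies of the loop, no admissible polyhedron and no choice of equal gains $a_1=\dots=a_r$ yield a nonconstant periodic solution in $\mathcal C$.*

*When they hold, every filtered solution satisfies $\|x(t)\|\le\kappa\|x(0)\|$, where $\kappa$ may depend on the loop and the gains but not on $\mathcal Q$.*

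*Proof.* Clearly 2) implies 3).

**1) implies 2).** Copies of a passive loop form a passive loop, so it suffices to treat one copy. We may also assume that $(C,A_0)$ is observable. Indeed, $L$ vanishes on the unobservable subspace, so (4) descends to the quotient. The remaining coordinates obey a Hurwitz system driven by a Lipschitz function of the quotient state that vanishes at zero. They inherit the bound and the convergence.

*Step 1: storage.* Let $\mathcal R$ be the controllable subspace of $(A_0,B_0)$. Restricted to $\mathcal R$, the triple $(A_0,B_0,CA_0)$ is a minimal realization of $sT(s)$. The positive real lemma [14, Lemma 6.2] gives a positive definite form on $\mathcal R$ for which $\Delta\le0$ on $\mathcal R\times\mathbb R^l$. Extend it to some $X\succ0$ on $\mathbb R^n$. As $\Delta$ is a quadratic form, for all $x$ and $\mu$,
$$\Delta(x,\mu)\le\kappa\operatorname{dist}(x,\mathcal R)(\|x\|+\|\mu\|). \tag{9}$$

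*Step 2: boundedness.* Take any solution of (4). All constants in this step are independent of $\mathcal Q$. By Lemma 1, $\|\mu\|$, $\|\dot x\|$ and $\|\dot\mu\|$ are at most $\kappa\|x\|$ almost everywhere.

The vector $x(t)-e^{A_0t}x(0)$ and its derivative lie in $\mathcal R$. Moreover, each of $y(t)$ and $y_1(t)$ is an exponentially decaying free response plus a convolution of $w$ with a nonnegative kernel of mass at most one. That convolution lies in $\mathcal Q$, because $0\in\mathcal Q$. Hence, for some $\gamma>0$, the four distances
$$\operatorname{dist}(x,\mathcal R),\quad\operatorname{dist}(\dot x,\mathcal R),\quad\operatorname{dist}(y,\mathcal Q),\quad\operatorname{dist}(y_1,\mathcal Q)$$
are at most $\kappa e^{-\gamma t}\|x(0)\|$.

With $E(t)=\kappa e^{-\gamma t}\|x(0)\|\|x(t)\|$, relations (5) and (7)–(9) give
$$S\ge\tfrac{b(a+b)}2\|x\|_X^2-E,\qquad\dot S\le E.$$
Also $S(x(0))\le\kappa\|x(0)\|^2$. So $\rho(t)=\max_{[0,t]}\|x\|$ satisfies $\rho^2\le\kappa\|x(0)\|(\|x(0)\|+\rho)$. This proves $\|x(t)\|\le\kappa\|x(0)\|$, and in particular stability.

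*Step 3: convergence.* Now $E$ is integrable and $S$ is bounded along the solution, so $S(x(t))$ converges. The positive limit set is compact, invariant, and contained in $\mathcal R\cap\mathcal C$. The function $S$ is constant on it.

Consider a solution in this set, defined for all $t\in\mathbb R$. All three terms in (8) are nonpositive, so $\mu^T(y-w)\equiv0$. Since the solution is bounded,
$$y(t)=\int_0^\infty\varrho(\tau)w(t-\tau)\,d\tau,$$
where $\varrho$ is the impulse response of $1/p$. It is positive on $(0,\infty)$ and has mass one. By (5), $\mu(t)^T(w(t-\tau)-w(t))\ge0$, and its integral against $\varrho$ is zero. Therefore
$$\mu(t)^Tw(t')=\mu(t)^Tw(t)\le-\delta\|\mu(t)\|\qquad\forall t'\le t. \tag{10}$$
Here $\delta>0$ is the radius of a ball about the origin in $\mathcal Q$, and the inequality follows from (5).

Choose $\tau_i\to\infty$ such that the averages of $x$, $\mu$, $w$ and $\|\mu\|$ over $[-\tau_i,0]$ converge, to $\bar x$, $\bar\mu$, $\bar w$ and $\bar m$. Derivatives of bounded signals average to zero. Hence $A_0\bar x+B_0\bar\mu=0$ and $\bar w=C\bar x=T(0)\bar\mu$. Averaging (10) in $t'$ gives
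$$\mu(t)^T\bar w\le-\delta\|\mu(t)\|\qquad\forall t. \tag{11}$$
Averaging (11) in $t$ gives $\bar\mu^TT(0)\bar\mu\le-\delta\bar m$.

Positive realness implies $\bar\mu^TT(s)\bar\mu\ge0$ for real $s>0$, and hence at $s=0$. Thus $\bar m=0$, so $\bar\mu=0$ and $\bar w=0$. Now (11) forces $\mu\equiv0$. A solution of $\dot x=A_0x$ that is bounded on $\mathbb R$ is zero. The limit set is therefore the origin.

**3) implies 1).** Suppose that 1) fails. Take $\eta,a,\omega_\pm$ from Lemma 3, and set all gains equal to $a$.

*Step 1: a scalar loop.* Regard the two copies as the real and imaginary parts of a state $x\in\mathbb C^n$. Let $\mathcal P_J\subset\mathbb C$ be a regular $J$-gon circumscribed about the unit circle, and set
$$\mathcal Q=\{y\in\mathbb C^l:\eta^*y\in\mathcal P_J\}.$$
This is an admissible polyhedron. Let $\psi_J(\zeta)$ be $\zeta$ minus its Euclidean projection onto $\mathcal P_J$. The map $\psi_J$ is 1-Lipschitz, vanishes at zero, and commutes with rotation by $2\pi/J$.

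Since $\varepsilon\eta^*N\eta=\Theta(\infty)=1$, the choice $\mu=-\eta\,\psi_J(\eta^*Lx)$ makes $\eta^*w$ the projection of $\eta^*Lx$ onto $\mathcal P_J$. It therefore satisfies (5). By Lemma 1, the closed loop is
$$\dot x=A_0x-B_0\eta\,\psi_J(\zeta),\qquad\zeta=\eta^*Lx. \tag{12}$$
The transfer function of its linear part is $R(s)=\eta^*L(sI-A_0)^{-1}B_0\eta=\Theta(s)-1$. It is stable and strictly proper.

*Step 2: higher harmonics.* Let $\mathcal H_J$ be the closed span of the functions $e^{j\nu\theta}$ with $\nu\equiv1\pmod J$, in the normalized $L^2$ space of the circle. It consists of the functions with $\zeta(\theta+2\pi/J)=e^{2\pi j/J}\zeta(\theta)$. Hence $\psi_J$ maps $\mathcal H_J$ into itself.

Let $R_\omega$ multiply the $\nu$th Fourier coefficient by $R(j\nu\omega)$. We solve
$$\zeta=-R_\omega\psi_J(\zeta),\qquad \zeta=\rho e^{j\theta}+\chi\in\mathcal H_J,\quad\chi\perp e^{j\theta}. \tag{13}$$
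The pair $(\omega,\rho)$ ranges over $[\omega_-,\omega_+]\times[\rho_-,\rho_+]$, where $1<\rho_-<\rho_+$ are fixed so that
$$\frac1{\rho_+-1}<-\operatorname{Re}\Theta(j\omega)<\frac1{\rho_--1}\qquad\text{on }[\omega_-,\omega_+].$$

On the orthogonal complement of $e^{j\theta}$ in $\mathcal H_J$ we have $|\nu|\ge J-1$. There $R_\omega$ has norm at most $\kappa/J$ and depends continuously on $\omega$. For large $J$, the contraction principle solves the corresponding component of (13). The solution $\chi$ is continuous in $(\omega,\rho)$ and satisfies $\|\chi\|\le\kappa/J$.

*Step 3: the first harmonic.* The remaining equation is
$$\frac{\rho+R(j\omega)\Psi_J(\omega,\rho)}{\rho-1}=0, \tag{14}$$
where $\Psi_J$ is the coefficient of $e^{j\theta}$ in $\psi_J(\rho e^{j\theta}+\chi)$. As $J\to\infty$, the polygons converge to the unit disc and $\|\chi\|\to0$. So $\Psi_J\to\rho-1$ uniformly on the rectangle, and the left side of (14) converges uniformly to
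$$\Theta(j\omega)+\frac1{\rho-1}.$$
The real part of this limit has opposite strict signs on the sides $\rho=\rho_\pm$. Its imaginary part has opposite strict signs on the sides $\omega=\omega_\pm$. For large $J$ the same holds for the left side of (14), which then has a zero by the Poincaré–Miranda theorem.

For the resulting $\zeta$, let $x(t)$ be the periodic solution of $\dot x=A_0x-B_0\eta\,\psi_J(\zeta(\omega t))$. By (13), $\eta^*Lx(t)=\zeta(\omega t)$ almost everywhere, so $x$ solves (12). It is nonconstant because $\rho\ne0$. Each $y_i(t)$ is an average of past values of $w\in\mathcal Q$, so the orbit lies in $\mathcal C$. Thus 3) fails. ∎

**Remark 1.** Identity (8) is the time-domain form of the multiplier $(a+b)(1-1/p(s))-s$. Its product with $p(s)$ is $(\sigma s-s^3)/(ab)$, which has phase exactly $\pi/2$ at every positive frequency. This cancellation is why the gains drop out.

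**Remark 2.** Condition (6) is linear in $G^{-1}$, so finding a universally compatible weight is a convex problem. Note that statement 3) involves two copies and a suitable gain. We do not claim that a non-passive loop fails for every gain, or that a single copy always fails.

### B. Mechanical Systems

#### 1) Linear mechanical systems

Consider $M\ddot q=u+d$ with $y=q$ and constant $M\succ0$. Suppose that
$$k+d=-K_pq-f,\qquad K_p\succ0,$$
where $f$ is the output of a passive finite-dimensional linear system with input $\dot q$. This system may represent damping, a dynamic controller, and an environment whose force $d$ is measured. Its state is included in $x$. Here $r=2$ and $H=M^{-1}$.

**Theorem 2.**

1. *If the unfiltered loop is asymptotically stable and $G=M^{-1}$, then the loop is universally compatible.*
2. *Suppose $G\succ0$ is not a multiple of $M^{-1}$. Then there are $K_p\succ0$ and an admissible half-space with the following property. For $d=0$ and $k=-K_pq-K_d\dot q$, with any $K_d\succ0$ and any gains, the filtered system has an unbounded solution in $\mathcal C$.*

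*Proof.* The closed loop is $M\ddot q+K_pq+f=Y\mu$, where $Y=G^{-1}M^{-1}$.

1) Here $Y=I$. The total energy, including the storage of the system generating $f$, has derivative at most $\mu^T\dot q$. The loop is therefore passive, and Theorem 1 applies.

2) Since $Y$ is not a multiple of $I$, there is a real vector $\eta$ with $Y\eta$ not parallel to $\eta$. Choose $e$ with $\eta^Te=-1$ and $e^TY\eta>0$. Put
$$K_p=\frac{Y\eta(Y\eta)^T}{e^TY\eta}+I-\frac{ee^T}{\|e\|^2},\qquad\mathcal Q=\{q:\eta^Tq\ge-1\}.$$
Then $K_p\succ0$ and $K_pe=Y\eta$.

Let $\xi(s)=(Ms^2+K_ds+K_p)^{-1}Y\eta$ for $s\ge0$. We have $\eta^T\xi(0)=-1$, while $s^2\eta^T\xi(s)\to\eta^TN\eta>0$ as $s\to\infty$. So $\eta^T\xi(s_0)=0$ for some $s_0>0$. The pair
$$q(t)=e+e^{s_0t}\xi(s_0),\qquad\mu(t)=(1+e^{s_0t})\eta$$
satisfies the dynamics, and $\eta^Tq=\eta^Ty_1=\eta^Tw=-1$. Thus (5) holds, and this is an unbounded solution in $\mathcal C$. ∎

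The divergence in 2) comes from a positive real zero, as in [7, Proposition 8]. With $G=M^{-1}$, the filter is Gauss's principle of least constraint applied to the barrier condition.

Statement 1) also applies globally to manipulators under computed-torque control. The input transformation reduces them to $\ddot q=u'$, and the torque weight $M(q)^{-2}$ becomes the identity.

#### 2) Nonlinear mechanical systems

We now consider the setting of [1], with any finite number of constraints:
$$\dot q=v,\qquad M(q)\dot v+C_m(q,v)v+\tau_g(q)=u. \tag{15}$$
Here $q\in\mathbb R^n$, $x=(q,v)$ and $M(q)\succ0$. The matrix $C_m$ is linear in $v$, and $\dot M-2C_m$ is skew-symmetric. The nominal controller and its energy are
$$k=\tau_g+F,\qquad F=-K_pq-K_dv,\qquad V=\tfrac12v^TMv+P(q),$$
where $P=\frac12q^TK_pq$ and $K_p,K_d\succ0$. Write $\Gamma_\nu=\{V\le\nu\}$.

Let $\mathcal Q=\{q:c_i(q)\ge0\ \forall i\}$, which need not be convex. For a strictly increasing function $\phi$ with $\phi(0)=0$, define
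$$h_i=\nabla c_i^Tv+\phi(c_i),\qquad\mathcal C=\{x:c_i\ge0,\ h_i\ge0\ \forall i\}.$$
The filter is
$$u^*=\arg\min_u\ \tfrac12\|u-k\|^2_{M(q)^{-1}}\quad\text{s.t.}\quad\dot h_i+bh_i\ge0\ \ \forall i. \tag{16}$$

**Assumption 3.** All data are smooth, and $c_i(0)>0$ for all $i$. At each $q\in\mathcal Q$ there is a vector $e$ with $\nabla c_i(q)^Te>0$ whenever $c_i(q)=0$.

Let $\mathcal K$ be the set of Karush–Kuhn–Tucker (KKT) points of $P$ on $\mathcal Q$. These are the $q\in\mathcal Q$ with $K_pq=\sum_i\lambda_i\nabla c_i(q)$, where $\lambda_i\ge0$ and $\lambda_ic_i(q)=0$.

We call such a point a *strict saddle* if two conditions hold. First, $\lambda_i>0$ whenever $c_i(q)=0$. Second, $K_p-\sum_i\lambda_i\nabla^2c_i$ is negative in some direction orthogonal to the gradients of these constraints.

**Theorem 3.** *Suppose Assumption 3 holds, and let $0<\nu<\bar\nu$. For all sufficiently large $b$, the filter (16) is feasible and continuous near $\Gamma_{\bar\nu}\cap\mathcal C$, the origin is asymptotically stable, and the following hold.*

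1. *Every solution starting in $\Gamma_\nu\cap\mathcal C$ exists for all $t\ge0$, remains in $\Gamma_{\bar\nu}\cap\mathcal C$, and converges to $\mathcal K\times\{0\}$. Its input is bounded independently of $b$.*
2. *The origin attracts all of $\Gamma_\nu\cap\mathcal C$ if and only if $\mathcal K\cap\{P\le\nu\}=\{0\}$.*
3. *Suppose that at each point of $\Gamma_{\bar\nu}\cap\mathcal C$, the gradients $\nabla c_i$ with $h_i=0$ are linearly independent. Suppose also that $\mathcal K\cap\{P\le\bar\nu\}$ consists of the origin and finitely many strict saddles. Then the origin attracts almost every point of $\Gamma_\nu\cap\mathcal C$.*

*Proof.* Let $\mathcal X=\Gamma_{\bar\nu}\cap\mathcal C$, which is compact. Constants $\kappa$ are independent of $b$. Put $\xi=M^{-1}(u-\tau_g)=\dot v+M^{-1}C_mv$. Then
$$\dot h_i=\nabla c_i^T\xi+\beta_i(q,v)+\phi'(c_i)\dot c_i,$$
where $\beta_i$ is a quadratic form in $v$. Problem (16) amounts to maximizing $F^T\xi-\frac12\xi^TM\xi$ subject to $\dot h_i+bh_i\ge0$. Denote the optimal value by $W(x)$ and the Lagrangian by
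$$\mathcal L(x,\xi,\lambda)=F^T\xi-\tfrac12\xi^TM\xi+\sum_i\lambda_i(\dot h_i+bh_i).$$
At the optimum, $M\xi=F+\sum_i\lambda_i\nabla c_i$.

*Uniform bounds.* Fix $x\in\mathcal X$ and take $e$ from Assumption 3. For every $i$ with $h_i(x)=0$, and for small $\tau>0$,
$$\nabla c_i^T(-v+\tau e)=\phi(c_i)+\tau\nabla c_i^Te>0.$$
Taking $\xi$ to be a large multiple of $-v+\tau e$ therefore gives $\dot h_i>1$ for these indices. For the other indices, $\dot h_i+bh_i>1$ once $b$ is large. These inequalities persist near $x$, and on $\mathcal C$ they persist when $b$ increases.

By compactness, for all large $b$ and each $x\in\mathcal X$ there is a $\xi_0$ with $\|\xi_0\|\le\kappa$ that satisfies every constraint with margin one. For any optimal multiplier $\lambda$,
$$\tfrac12F^TM^{-1}F\ge W\ge\mathcal L(x,\xi_0,\lambda)\ge-\kappa+\sum_i\lambda_i.$$
So $W$, $\lambda$ and the optimal $\xi$ are bounded on $\mathcal X$, uniformly in $b$.

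For fixed $b$, strict feasibility also holds near $\mathcal X$, so the multipliers are locally bounded there. Limits of KKT pairs are KKT pairs and the optimizer is unique, so $\xi(x)$ is continuous. Furthermore,
$$W(x)-W(x')\le\mathcal L(x,\xi(x),\lambda(x'))-\mathcal L(x',\xi(x),\lambda(x')),$$
so $W$ is locally Lipschitz. Near the origin the filter is inactive, and the nominal loop is asymptotically stable by LaSalle's principle.

*Proof of 1).* Solutions exist by continuity. They remain in $\mathcal C$ because $\dot h_i\ge-bh_i$ and $\dot c_i=h_i-\phi(c_i)$. Skew-symmetry gives
$$\dot V=-v^TK_dv+\sum_i\lambda_i(h_i-\phi(c_i)). \tag{17}$$

The smooth function $x'\mapsto\max_\xi\mathcal L(x',\xi,\lambda(x))$ lies above $W$ and touches it at $x$. Hence, for almost all $t$, $\dot W$ is obtained by differentiating $\mathcal L$ with $\xi$ and $\lambda$ frozen:
$$\dot W=\dot F^T\xi-\tfrac12\xi^T\dot M\xi+\sum_i\lambda_i\big(v^T\nabla^2c_i\,\xi+\dot\beta_i+\phi''\dot c_i^2+\phi'\ddot c_i+b\dot h_i\big).$$
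If $\lambda_i>0$, then $\dot h_i=-bh_i$. On $\mathcal X$ it follows that
$$\phi'\ddot c_i=\phi'^2\phi(c_i)-\phi'(b+\phi')h_i\le\kappa\phi(c_i).$$
Also $\dot F=-K_d\xi+O(\|v\|)$. By the uniform bounds, the remaining terms are $O(\|v\|(\|v\|+\|\xi\|))$. Thus, on $\mathcal X$,
$$\dot W\le-\xi^TK_d\xi+\kappa\|v\|(\|v\|+\|\xi\|)+\sum_i\lambda_i(\kappa\phi(c_i)-b^2h_i). \tag{18}$$

In the derivative of $V+W/b^2$, the terms $\lambda_ih_i$ from (17) and (18) cancel. Let $\delta$ be the least eigenvalue of $K_d$. For large $b$, Young's inequality gives
$$\frac d{dt}\Big(V+\frac W{b^2}\Big)\le-\frac\delta2\Big(\|v\|^2+\frac{\|\xi\|^2}{b^2}\Big). \tag{19}$$
Since $|W|\le\kappa$, we get $V\le\nu+2\kappa/b^2<\bar\nu$. The solution therefore stays in $\mathcal X$ for all time.

By (19) and Barbalat's lemma, $v\to0$ and $\xi\to0$. At $v=0$, the optimality conditions with $\xi=0$ are precisely the conditions defining $\mathcal K$. This proves 1). It also shows that the equilibria in $\mathcal X$ are exactly its points in $\mathcal K\times\{0\}$.

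*Proof of 2).* A nonzero point of $\mathcal K\cap\{P\le\nu\}$ gives a second equilibrium in $\Gamma_\nu\cap\mathcal C$. Conversely, suppose there is none. The set $\mathcal K\setminus\{0\}$ is closed, because it is the zero set of the continuous map $\xi(q,0)$ on $\{q\in\mathcal Q:\min_ic_i=0\}$. So it misses $\{P\le\nu'\}$ for some $\nu'>\nu$. Apply 1) with $\nu'$ in place of $\bar\nu$.

*Proof of 3).* An active constraint of (16) has $h_i\le\kappa/b$. By compactness, for large $b$ the active gradients are independent on $\mathcal X$, and hence near it. Then $u^*$ is locally Lipschitz [18]. By Grönwall's inequality, each time-$t$ map on $\Gamma_\nu\cap\mathcal C$ has a Lipschitz inverse. Since there are finitely many equilibria in $\mathcal X$, each solution converges to one of them.

Near a strict saddle the multipliers stay positive, so the active set $I$ is constant and the closed loop is smooth. The manifold $\{c_i=h_i=0,\ i\in I\}$ is invariant. The linearization on it is
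$$\tilde M\ddot z+\tilde K_d\dot z+\tilde Kz=0,$$
where $\tilde M$, $\tilde K_d$ and $\tilde K$ are the restrictions of $M$, $K_d$ and $K_p-\sum_i\lambda_i\nabla^2c_i$ to the tangent space of $\{c_i=0,\ i\in I\}$.

The least eigenvalue of $s^2\tilde M+s\tilde K_d+\tilde K$ is negative at $s=0$ and positive for large $s$. The equilibrium therefore has a positive eigenvalue. Every solution converging to it eventually lies in its local center-stable manifold, which has positive codimension [19, Theorem III.7]. The preimages of this manifold at integer times form a null set. ∎

**Remark 3.** On the boundary of $\mathcal Q$, the condition in [1] requires $\nabla c^TM^{-1}K_pq<0$. That is, the nominal acceleration at rest must point inward. Statement 2) only excludes $K_pq=\lambda\nabla c$ with $\lambda>0$.

This weaker condition holds at every energy level if $\mathcal Q$ is star-shaped about the origin. In that case $\nabla c_i^Tq\le0$ whenever $c_i(q)=0$, so $q^TK_pq\le0$ on $\mathcal K$. The price, compared with [1], is a lower bound on $b$ and a possible rise of order $b^{-2}$ in $V$.

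## IV. Numerical Examples

The following examples are computed in closed form.

*A lightly damped mass.* Take $\ddot q=u$, $k=-q-0.1\dot q$ and $a=b=2$. The product of the nominal and active mode matrices has trace $-4.6$ and determinant $4$, so both of its eigenvalues are negative. The two modes have no common quadratic Lyapunov function, and [7, Theorem 6] does not apply. Theorem 2 gives global asymptotic stability for this mass, and for any number of such masses under any admissible joint constraint.

*The Euclidean weight.* Take
$$M=\operatorname{diag}(1,\tfrac14),\qquad K_p=\begin{bmatrix}1&3\\3&10\end{bmatrix},\qquad K_d=0.16I,$$
with the single constraint $q_1+q_2\ge-1$. For $G=I$ and any gains,
$$q(t)=(-2,1)^T+e^{0.4t}(-1,1)^T$$
is a closed-loop solution, with $\mu=(1+1.776e^{0.4t})(1,1)^T$. It slides along the wall to infinity. For $G=M^{-1}$ and any gains, all solutions converge to the origin.

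*Integral action.* Take $\ddot q=u$, $k=-3\dot q-3q-\int q\,dt$ and $G=1$. Then $T(s)=s/(s+1)^3$, which has phase $\pi/4$ at $\omega=\tan(\pi/12)$. The loop is not passive. For $a=b=\omega\tan(\pi/8)\approx0.111$, the product $p(j\omega)T(j\omega)$ is negative.

Confine two such axes to the unit disc. Then $w=e^{j\omega t}$ and $\mu=w/(p(j\omega)T(j\omega))$ satisfy (5). The position circles forever at radius $\cos^2(3\pi/8)\approx0.146$.

*Spherical obstacles.* In (15), let $n\ge2$, $K_p=I$ and $c_i=\|q-o_i\|^2-r_i^2$, where the closed balls are disjoint and avoid the origin. The nonzero points of $\mathcal K$ are $(1+r_i/\|o_i\|)o_i$. There the Hessian of the Lagrangian is $-(\|o_i\|/r_i)I$, so they are strict saddles.

With $\phi(c)=ac$ and $a$ large, at most one $h_i$ vanishes at any point of $\Gamma_{\bar\nu}\cap\mathcal C$. By Theorem 3, for any inertia matrix and all large $b$, almost every state in $\Gamma_\nu\cap\mathcal C$ converges safely to the origin.

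## V. Conclusion

For stable linear loops of uniform relative degree at least two, universal compatibility is equivalent to relative degree two together with passivity. The filter may inject energy into such a loop, but a larger storage function remains nonincreasing on the safe set. For linear mechanical systems this singles out the inverse inertia as the weight. For nonlinear ones, with regular constraints and a large gain, the same weight reduces compatibility to a static condition on the potential. We have not treated input constraints or gains that differ between constraints. The analogue of Theorem 1 for relative degree one also remains open.
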